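# How much can the variance improve the bounded difference inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function of $n$ independent variables, with differences bounded by 1, which is a sum of terms involving at most $d$ variables each. We show that the second order bounded difference inequality stated by Delyon (2009) is false in general: its cubic term has to be multiplied by a factor whose exact order is $\min(d,\sqrt n)$. We also prove a Bernstein inequality with the true variance $\sigma^2$ and a linear term proportional to $d$. Examples show that, together with McDiarmid's inequality, it gives the worst case tail up to absolute constants in the exponent and the prefactor, when $d\ge3$, the bound on $\sigma$ is at least $d$, and the deviation lies between $d$ and $n/11$. The Kolmogorov distance to the Gaussian law is at most $Cd/\sigma$, and this order is optimal for $2\le d\le\sigma$.

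**Key words:** Bounded differences, Bernstein inequality, lower bound, U-statistics, Gaussian approximation.

**AMS Subject Classification:** Primary 60E15; Secondary 60F05, 60F10.

## 1 Introduction

Let $Y=(Y_1,\dots,Y_n)$ be independent random variables with values in arbitrary measurable spaces, and let $f$ be a bounded measurable function. We set
$$S=f(Y)-E[f(Y)],\quad \sigma^2=E[S^2],\quad \delta_i=\|f(Y)-f(Y^{(i)})\|_\infty,\quad \delta=\max_i\delta_i,$$
where $Y^{(i)}$ is obtained by replacing $Y_i$ with an independent copy. The letters $c,C$ denote positive absolute constants, and $N$ is a standard Gaussian variable with distribution function $\Phi$.

McDiarmid's inequality [13] reads
$$P(S\ge A)\le\exp\Big(-\frac{2A^2}{\sum_i\delta_i^2}\Big),\qquad A>0.\tag{1}$$
We want to know what can be gained when $\sigma^2$ is much smaller than $\sum\delta_i^2$. Theorem 11 of Delyon [7] asserts that
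$$P(S\ge A)\le\exp\Big(-\frac{A^2}{2\sigma^2+2\sqrt{\gamma A\sum_i\delta_i^3}}\Big),\qquad A>0,\tag{2}$$
with $\gamma=1$.

No absolute constant $\gamma$ is possible. Take symmetric signs and $f(y)=(n^{-1/2}\sum y_i)_+$. Since $\sum\delta_i^3\to0$, Equation (2) would give in the limit
$$P\big(N\ge A+(2\pi)^{-1/2}\big)\le e^{-A^2/(1-1/\pi)},$$
which is false for large $A$. The gap is in the remark following Theorem 9 of [7]. It omits the terms containing $E[X_k^2|\mathcal F_i]-E[X_k^2]$, and these need not vanish for a martingale.

This example says nothing about the functions which motivate [7]: U-statistics, triangle counts, and sums of local functions of an independent field. They share the following property.

*The function $f$ has degree at most $d$ if it is a sum of bounded measurable functions, each depending on at most $d$ coordinates.*

No bound on the size of these terms will be used. The integer $d\ge1$ may grow with $n$, and $d=n$ puts no restriction on $f$.

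**Lower bounds.** We construct a function of degree at most $d$, with $\delta\le1$, which stays within $4n/d$ of a random walk with steps $\pm1/2$, although its variance is below $d^4/n$ (Theorem 1). It limits all inequalities expressed in terms of $n$, $d$, $\sigma$ and $\delta$. Together with the upper bounds, it shows that the best constant in (2) is
$$\gamma(n,d)\asymp\min(d,\sqrt n)\tag{3}$$
(Theorem 3). It also shows that the largest value of $P(S\ge A)$, under the constraints $\delta\le1$ and $\sigma\le s$, lies between two expressions of the form
$$c\exp\Big(-C\,\frac{A^2}{\min(n,\ s^2+dA)}\Big),\tag{4}$$
provided that $d\ge3$, $1\le A\le n/11$ and $As^2\ge\min(d,n/A)^3$ (Theorem 2). A second example has a non-Gaussian limit with $\sigma$ of order $d\delta$ (Theorem 4).

**Upper bounds.** To see that these examples are the worst ones, we prove that every function of degree at most $d$ satisfies (2) with $\gamma=2d$, as well as
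$$P(S\ge A)\le\exp\Big(-\frac{A^2}{2\sigma^2+14\,d\delta A}\Big),\tag{5}$$
$$\sup_x|P(S\le\sigma x)-\Phi(x)|\le C\,\frac{d\delta}{\sigma}\qquad(\sigma>0)\tag{6}$$
(Theorems 9 and 10). The coefficient $14d$ cannot be replaced by a number smaller than $(d-2)/2$.

The closest earlier result is Maurer's Bernstein inequality [12]. Its variance term is the Efron–Stein bound, which can be as large as $d\sigma^2$. Its linear term contains an interaction functional, which has order $\sqrt n$ already for $\sum y_iy_{i+1}$ on symmetric signs. Catoni [6] obtains the true variance under assumptions on the second differences of $f$. For multilinear polynomials, Schudy and Sviridenko [15] obtain the variance term $R^d\sigma^2$, with $R$ an absolute constant, and further terms built from the absolute values of the coefficients. The inequalities of [1, 9] for degenerate U-statistics involve finer norms of the kernels, with constants depending on the order. The Berry–Esseen bounds of [14] for such statistics also have constants depending on the order. To our knowledge, the optimal dependence on $d$ in (2), (5) and (6) was not known.

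Section 2 contains the examples and Section 3 the upper bounds, whose proofs do not use Section 2. Two elementary inequalities are left to the Appendix.

## 2 Lower bounds

### 2.1 The basic example

Unless otherwise stated, the examples use symmetric signs $Y_i$. We set
$$T_n=\frac12\sum_{i=1}^nY_i,\qquad \bar y=\frac1n\sum_{i=1}^ny_i .$$
If $p$ is a polynomial of degree at most $d$ with $|p'|\le1$ on $[-1,1]$, then
$$f(y)=\frac n2\,p(\bar y)\tag{7}$$
has degree at most $d$ and $\delta\le1$. For $d\le n$ it is a U-statistic of order $d$. Functions of this kind, built on Chebyshev polynomials, are classical test cases on the discrete cube, see [8]. Here we want $p$ to be flat at the origin and close to the identity everywhere.

**Theorem 1.** *For all $n,d\ge1$ there is a centered function of the form (7), of degree at most $d$ and with $\delta\le1$, such that*
$$\sigma^2\le\frac{d^4}{20\,n},\qquad |S-T_n|\le\frac{4n}d .\tag{8}$$

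REMARK. Suppose that $d\to\infty$ and $d^4/n\to0$. Then the variance tends to zero, and yet $\log P(S\ge A)\sim-2A^2/n$ for $n/d\ll A\ll n$. In this range even the constant 2 in (1) cannot be improved.

*Proof.* Let $k$ be the largest odd integer with $2k-1\le d$, so that $d/4\le k\le d$. The formula
$$D(\sin\theta)=\frac1k\sum_{|j|\le(k-1)/2}\cos(2j\theta)=\frac{\sin k\theta}{k\sin\theta}$$
defines an even polynomial of degree $k-1$. For $x=\sin\theta$, using $|\sin j\theta|\le|j\sin\theta|$, we have
$$|D(x)|\le\min\Big(1,\frac1{k|x|}\Big),\qquad 1-D(x)=\frac2k\sum_j\sin^2(j\theta)\le\frac{k^2x^2}6 .$$
Take $p(x)=\int_0^x(1-D(u)^2)\,du$. This polynomial is odd, its degree is at most $2k-1$, and $0\le p'(x)\le\min(1,k^2x^2/3)$ on $[-1,1]$. Hence, on this interval,
$$|p(x)|\le\frac{k^2|x|^3}9,\qquad |p(x)-x|\le\int_0^\infty\min\big(1,(ku)^{-2}\big)\,du=\frac2k .$$
The second bound gives $|S-T_n|\le n/k$. The first one, with $E[\bar Y^6]\le15/n^3$, gives $\sigma^2\le15k^4/(324n)$. □

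### 2.2 Deviation probabilities

Let $\Pi(n,d,s,A)$ be the supremum of $P(S\ge A)$ over all independent $Y_1,\dots,Y_n$ and all $f$ of degree at most $d$ with $\delta\le1$ and $\sigma\le s$.

**Theorem 2.** *Assume that $d\ge3$, $1\le A\le n/11$ and $As^2\ge\min(d,n/A)^3$. Then, with $\tau=\min(n,s^2+dA)$,*
$$c\exp\Big(-\frac{CA^2}\tau\Big)\le\Pi(n,d,s,A)\le\exp\Big(-\frac{A^2}{14\tau}\Big).\tag{9}$$

REMARK. The last assumption holds as soon as $s\ge d$ and $A\ge d$. For $s^2\le n$ there are three regimes: the exponent has order $A^2/s^2$ up to $A=s^2/d$, then $A/d$ up to $A=n/d$, and $A^2/n$ beyond.

*Proof.* The upper bound follows from (1) and (5). For the lower bound we may use only $\ell\le n$ of the variables. We first show that
$$\Pi\ge c\exp\Big(-\frac{CA^2}{\min(n,dA)}\Big).\tag{10}$$

Suppose $d\ge11$. Set $m=\min(d,\lfloor n/A\rfloor)\ge11$ and $\ell=\lfloor mA\rfloor$. Then
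$$10A\le\ell\le n,\qquad \ell\ge mA/2\ge\min(n,dA)/4 .$$
The function of Theorem 1 with parameters $(\ell,m)$ satisfies $\sigma^2\le m^3/(10A)\le s^2$ and $S\ge T_\ell-4A$. Thus $\Pi\ge P(T_\ell\ge5A)$, and Proposition 12 gives (10).

Suppose $3\le d\le10$. Use (7) with $p(x)=x^3/3$ and $\ell=\lceil6A\rceil\le7A$ variables. Its variance is at most $1/\ell\le s^2$, and $S=\ell/6\ge A$ when all signs are positive. Hence $\Pi\ge2^{-7A}$, which again gives (10).

This settles the case $s^2\le dA$. If $s^2>dA$, take $S=T_\ell$ with $\ell=\lfloor\min(n,s^2)\rfloor$. Then $\sigma\le s$, $\ell\ge2A$ and $\ell\ge\tau/4$, so Proposition 12 applies once more. □

Let now $\gamma(n,d)$ be the smallest $\gamma\ge0$ such that (2) holds for all independent $Y_1,\dots,Y_n$ and all $f$ of degree at most $d$.

**Theorem 3.** *For all $n,d\ge1$,*
$$c\min(d,\sqrt n)\le\gamma(n,d)\le\min(2d,\sqrt n).$$

*Proof.* The upper bound is part of Theorem 9. Put $m=\min(d,\lfloor\sqrt n/10\rfloor)$ and suppose first that $m\ge10$. We use Theorem 1 with degree $m$ and $\ell=100m^2$ variables, and take $A=100m$. Then $\sigma^2\le m^2/2000$ and $\sum\delta_i^3\le100m^2$. By Proposition 12,
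$$P(S\ge A)\ge P(T_\ell\ge500m)\ge\exp(-10^6).$$
Equation (2) therefore forces
$$10^4m^2\le10^6\Big(\frac{m^2}{1000}+200\sqrt{\gamma m^3}\Big),$$
that is, $\gamma\ge cm$.

If $m<10$, then $\min(d,\sqrt n)<100$, and it is enough to know that $\gamma(1,1)>0$. For a Bernoulli variable of parameter $1/10$ and $A=9/10$, the left side of (2) is $1/10$, whereas the right side with $\gamma=0$ is $e^{-9/2}<1/10$. □

### 2.3 A non-Gaussian limit

**Theorem 4.** *Let $d\ge2$ and $s\ge d$. For large $n$ there are functions of the form (7), of degree at most $d$ and with $\delta\le1$, such that $\sigma\to s$ and*
$$\liminf_{n\to\infty}\ \sup_x|P(S\le\sigma x)-\Phi(x)|\ge\frac d{96\,s}.$$

REMARK. By (6), the condition $\sigma/(d\delta)\to\infty$ implies the central limit theorem. Theorem 4 shows that no fixed lower bound on this ratio is enough.

*Proof.* Let $k$ be the largest odd integer smaller than $d$, so that $k\ge d/3$. Define $q$ by $q(0)=0$ and $q'(\sin\theta)=\sin k\theta$. It is an even polynomial of degree $k+1$, and $q(x)=kx^2/2+O(x^4)$. Set
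$$b=\frac k8,\qquad a=\sqrt{s^2-2b^2},\qquad p(x)=\frac{2a}{\sqrt n}\,x+\frac12q(x).$$
We have $|p'|\le1$ on $[-1,1]$ when $n\ge16a^2$. Since $\sqrt n\,\bar Y$ converges to $N$ in law and with all its moments, $S$ converges in law to $aN+b(N^2-1)$ and $\sigma\to s$. In particular
$$P(S\le-b)\longrightarrow P\big(N(a+bN)\le0\big)=\frac12-\Phi(-a/b).$$
Put $\eta=b/s\le1/8$. Then $\Phi(-a/b)\le b^2/(2a^2)\le\eta^2\le\eta/8$, while $\frac12-\Phi(-\eta)\ge3\eta/8$. The limiting discrepancy at the point $x=-b/\sigma$ is thus at least $\eta/4\ge d/(96s)$. □

REMARK. With $p=q$ the limit is $k(N^2-1)/4$, whose tail is $\exp(-2A/k+o(A))$. Suppose that
$$P(S\ge A)\le K_0\exp\Big(-\frac{A^2}{K_1\sigma^2+K_2\delta A}\Big)$$
holds in degree $d$, with constants depending only on $d$. Letting $n$ and then $A$ tend to infinity, we find $K_2\ge k/2\ge(d-2)/2$, whatever $K_0$ and $K_1$ are.

## 3 Upper bounds

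### 3.1 General bounds

**Theorem 5.** *If $f$ has degree at most $d$, then*
$$\log E[e^{tS}]\le\frac{\sigma^2t^2}{2(1-7d\delta t)},\qquad 0\le t<\frac1{7d\delta},\tag{11}$$
$$\log E[e^{tS}]\le\frac{\sigma^2t^2}2+d\,t^3\sum_i\delta_i^3,\qquad t\ge0.\tag{12}$$

REMARK. We shall write $\sigma^2$ as an integral of expected squared gradients along the resampling semigroup, and show that these squared gradients are concentrated. Passing from such a concentration to a bound on $S$ through an entropy inequality is the method of [4, 12]. Letting the exponent vary along a semigroup goes back to Gross [11].

The main point is the power of $d$. At noise level $1-\rho$, Bernstein's inequality for polynomials costs a factor $d/\sqrt{1-\rho}$, whose square is not integrable. By using the positivity of the squared gradient, we only have to integrate first powers of this factor.

We begin with a reduction and some notation. The terms of $f$ are measurable with respect to a product of countably generated σ-fields. By martingale convergence, $f(Y)$ is therefore the bounded almost sure limit of its conditional expectations given products of finite partitions. Conditioning in this way increases neither the degree nor the $\delta_i$, and (6), (11), (12) pass to the limit. We thus assume that $Y_i$ takes its values in a finite set $E_i$, on which its law $\mu_i$ has full support. We also assume that $E[f]=0$ and $\delta>0$.

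For $\alpha=(i,z)$ with $z\in E_i$, let $y^\alpha$ be $y$ with its $i$-th coordinate replaced by $z$. We put $\mu(\alpha)=\mu_i(z)$ and write $\int\cdots d\alpha$ for the sum over all $\alpha$ with these weights. For each $i$, the pair $(Y,Y^{(i,z)})$ is exchangeable when $z$ is drawn from $\mu_i$.

Given a function $g$, let $g_\rho(y)$ be the expectation of $g$ when each coordinate of $y$ is, independently, kept with probability $\rho$ and redrawn otherwise. Thus $g_0=E[g]$ and $g_1=g$. For $0<\rho<1$ set
$$\nabla_\rho g(y,\alpha)=\frac{g_\rho(y^\alpha)-g_\rho(y)}\rho,\qquad w_\rho=\sqrt{\rho(1-\rho)} .$$
The number $\nabla_\rho g(y,(i,z))$ is an average of differences of $g$ in the $i$-th coordinate. Differentiating one coordinate at a time gives $\partial_\rho g_\rho=-\int\nabla_\rho g\,d\alpha$. By exchangeability, for any function $\psi$,
$$E[\psi\,\partial_\rho g_\rho]=\frac12E\int\nabla_\rho g(Y,\alpha)\,\big(\psi(Y^\alpha)-\psi(Y)\big)\,d\alpha.\tag{13}$$
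Writing $e^{u}-e^{u'}=\tanh(\frac{u-u'}2)(e^u+e^{u'})$, as in [7], and using exchangeability again, we get
$$E[e^\psi\partial_\rho g_\rho]=E\Big[e^{\psi(Y)}\int\nabla_\rho g(Y,\alpha)\tanh\Big(\frac{\psi(Y^\alpha)-\psi(Y)}2\Big)d\alpha\Big].\tag{14}$$
We shall use the values
$$\int_0^1\frac{\rho^j}{w_\rho}\,d\rho=\pi,\ \frac\pi2,\ \frac{3\pi}8,\ \frac{5\pi}{16}\qquad\text{for }j=0,1,2,3.\tag{15}$$

Three lemmas precede the proof. In the first one, (16) is a version for product spaces of an estimate used for $L_1$ influences in [2, 8]. Equation (17) adapts Glaeser's inequality [10], which bounds the squared gradient of a nonnegative function by the function times a bound on its second derivative.

**Lemma 6.** *Let $g$ have degree at most $m$. For every $y$ and $0<\rho<1$,*
$$\int|\nabla_\rho g(y,\alpha)|\,d\alpha\le\frac m{w_\rho}\|g\|_\infty .\tag{16}$$
*If moreover $m\ge1$, $g\ge0$, and the differences of $g$ are bounded by $L>0$, then*
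$$\int\big(\nabla_\rho g(y,\alpha)\big)_-^2\,d\alpha\le L\Big(\frac{2\sqrt2\,(m-1)}{w_\rho}+\frac4\rho\Big)g_\rho(y).\tag{17}$$

*Proof.* Fix $y$, and denote by $[z]$ the point mass at $z$. For $u=(u_\alpha)$ with entries in $[0,1]$, let $G(u)$ be the integral of $g$ against the product of the probability measures
$$[y_i]+\sum_{z\in E_i}u_{(i,z)}\,\mu_i(z)\big([z]-[y_i]\big),\qquad 1\le i\le n.$$
Then $G$ is a polynomial of degree at most $m$, bounded by $\|g\|_\infty$ on the cube. The polynomial $G_\alpha=\mu(\alpha)^{-1}\partial G/\partial u_\alpha$ is an average of differences of $g$ in one coordinate. At the point $u^0$ whose entries all equal $1-\rho$,
$$G(u^0)=g_\rho(y),\qquad G_\alpha(u^0)=\nabla_\rho g(y,\alpha).$$
So (16) follows from Proposition 11.

For (17), let $a_\alpha=(G_\alpha(u^0))_-\in[0,L]$ and consider $u=u^0+ra$ with $0\le r\le\rho/(2L)$. On this segment $u_\alpha\ge1-\rho$ and $1-u_\alpha\ge\rho/2$. The matrix $H_{\alpha\beta}=\mu(\beta)^{-1}\partial G_\alpha/\partial u_\beta$ is symmetric. Proposition 11, applied to $G_\alpha$, gives on the segment
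$$\int|H_{\alpha\beta}|\,d\beta\le\Lambda:=\frac{\sqrt2\,(m-1)L}{w_\rho}.$$
Since $2a_\alpha a_\beta\le a_\alpha^2+a_\beta^2$, the second derivative of $r\mapsto G(u^0+ra)$ is at most $\Lambda\int a^2d\alpha$. Its first derivative at $0$ is $-\int a^2d\alpha$. Taking $1/r=\Lambda+2L/\rho$, we obtain
$$0\le G(u^0+ra)\le g_\rho(y)-\frac r2\int a^2\,d\alpha,$$
which is (17). □

**Lemma 7.** *Let $g\ge0$ have degree at most $m$, with $m\ge1$, and differences bounded by $L>0$. Set $B=\sqrt2\,\pi mL$. For $0<\lambda<1/B$,*
$$\log E[e^{\lambda g}]\le\frac{\lambda E[g]}{1-B\lambda},\qquad \log E[e^{-\lambda g}]\le-\frac{\lambda E[g]}{1+2B\lambda}.\tag{18}$$
*Consequently*
$$\|g-E[g]\|_4\le C\big(\sqrt{BE[g]}+B\big).\tag{19}$$

*Proof.* We treat both signs together. Let $0<|\lambda|<1/B$, and put $\kappa=1$ if $\lambda>0$ and $\kappa=2$ if $\lambda<0$. Set $\varphi(\rho,\lambda)=\log E[e^{\lambda g_\rho}]$ and $a=(\nabla_\rho g)_-$. The integrand of (13) is symmetric in $(Y,Y^\alpha)$, so we may keep only the pairs with $\nabla_\rho g<0$ and drop the factor $1/2$:
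$$\lambda E[e^{\lambda g_\rho}\partial_\rho g_\rho]=E\Big[e^{\lambda g_\rho}\int\lambda a\,(1-e^{-\lambda\rho a})\,d\alpha\Big]\le\kappa\lambda^2\rho\,E\Big[e^{\lambda g_\rho}\int a^2d\alpha\Big].$$
For $\lambda<0$ we have used $|\lambda|a\le1$. By (17),
$$\partial_\rho\varphi\le\kappa\,b(\rho)\lambda^2\,\partial_\lambda\varphi,\qquad b(\rho)=L\Big(2\sqrt2\,(m-1)\frac\rho{w_\rho}+4\Big),$$
and $\int_0^1b\le B$ by (15).

Define $\lambda(\rho)$ by $1/\lambda(\rho)=1/\lambda-\kappa\int_\rho^1b$. It has the sign of $\lambda$, and $|\lambda(\rho)|\le|\lambda|$ if $\lambda<0$. The differential inequality holds for every positive value of the second argument, so it applies along this curve in both cases. Since $\lambda'(\rho)=-\kappa b(\rho)\lambda(\rho)^2$, the function $\varphi(\rho,\lambda(\rho))$ is nonincreasing. Therefore
$$\varphi(1,\lambda)\le\lambda(0)E[g]\le\frac{\lambda E[g]}{1-\kappa B\lambda},$$
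which is (18).

It follows that $\log E[e^{\lambda(g-E[g])}]\le2B\lambda^2E[g]$ for $|\lambda|\le1/(2B)$. Taking $1/|\lambda|=2(\sqrt{BE[g]}+B)$ with both signs, and using $x^4\le24\cosh x$, gives (19). □

We now introduce the squared gradient of $f$:
$$V_{\rho,i}(y)=\sum_{z\in E_i}\mu_i(z)\,\nabla_\rho f(y,(i,z))^2,\qquad V_\rho=\sum_iV_{\rho,i},\qquad v_\rho=E[V_\rho].$$
Equation (13) with $\psi=f_\rho$ shows that $\partial_\rho E[f_\rho^2]=\rho v_\rho$, whence
$$\sigma^2=\int_0^1\rho\,v_\rho\,d\rho.\tag{20}$$

**Lemma 8.** *The function $V_{\rho,i}$ has degree at most $2d-1$ and takes its values in $[0,\delta_i^2]$. If $j\notin I$, a change of the $j$-th coordinate modifies $\sum_{i\in I}V_{\rho,i}$ by at most*
$$2(d-1)\frac\rho{w_\rho}\,\delta_j\max_{i\in I}\delta_i .\tag{21}$$

*Proof.* The function $\nabla_\rho f(\cdot,(i,z))$ is bounded by $\delta_i$. It is a sum of terms, each depending on a set of at most $d$ coordinates which contains $i$. This gives the first assertion.

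Let $y$ and $y'$ differ only at $j$. Let $g$ be the difference of the two functions obtained from $f$ by freezing this coordinate at $y_j$ and at $y_j'$. Then $g$ has degree at most $d-1$ and $|g|\le\delta_j$. For $\alpha=(i,z)$ with $i\ne j$,
$$\nabla_\rho f(y,\alpha)-\nabla_\rho f(y',\alpha)=\rho\,\nabla_\rho g(y,\alpha).$$
The squares therefore differ by at most $2\delta_i\rho|\nabla_\rho g(y,\alpha)|$, and (16) gives (21). □

Taking for $I$ the set of all $i\ne j$, we see that the differences of $V_\rho$ are bounded by $\delta^2(1+2(d-1)\rho/w_\rho)$. Lemma 7 thus applies to $V_\rho$ with
$$B_\rho=\sqrt2\,\pi(2d-1)\delta^2\Big(1+2(d-1)\frac\rho{w_\rho}\Big).\tag{22}$$
By (15),
$$\int_0^1\rho B_\rho\,d\rho\le\frac{3\pi^2}{\sqrt2}\,d^2\delta^2\le21\,d^2\delta^2 .\tag{23}$$

*Proof of Theorem 5.* For $t>0$ set $\varphi(\rho,t)=\log E[e^{tf_\rho}]$, and let $\tilde E$ be the expectation under the law with density proportional to $e^{tf_\rho}$. By (14),
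$$\partial_\rho\varphi=t\,\tilde E\int\nabla_\rho f\,\tanh\Big(\frac{t\rho\nabla_\rho f}2\Big)d\alpha\le\frac{t^2\rho}2\,\tilde E[V_\rho].\tag{24}$$

We start with (11). The relative entropy of the tilted law is $H=t\,\partial_t\varphi-\varphi$, and Jensen's inequality gives $\lambda\tilde E[V_\rho]\le H+\log E[e^{\lambda V_\rho}]$. With $\lambda=\varepsilon/B_\rho$ and $0<\varepsilon<1$, Equation (18) yields
$$\tilde E[V_\rho]\le\frac{B_\rho}\varepsilon H+\frac{v_\rho}{1-\varepsilon}.\tag{25}$$
Equations (24) and (25) hold for every $t>0$. Now fix $0<t<1/(7d\delta)$, take $\varepsilon=\sqrt{21}\,d\delta t$, and define $t(\rho)>0$ by
$$\frac1{t(\rho)^2}=\frac1{t^2}-\frac1\varepsilon\int_\rho^1rB_r\,dr .$$
By (23) this is possible, and $t(\rho)\le t/\sqrt{1-\varepsilon}$. We have $t'(\rho)=-t(\rho)^3\rho B_\rho/(2\varepsilon)$, so that the entropy terms cancel in
$$\frac d{d\rho}\,\frac{\varphi(\rho,t(\rho))}{t(\rho)}=\frac{\partial_\rho\varphi}{t(\rho)}+\frac{t'(\rho)}{t(\rho)^2}H\le\frac{t(\rho)\,\rho v_\rho}{2(1-\varepsilon)} .$$
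Since $\varphi(0,\cdot)=0$, integration and (20) give
$$\varphi(1,t)\le\frac{\sigma^2t^2}{2(1-\varepsilon)^{3/2}} .$$
Finally $(1-\varepsilon)^{3/2}\ge1-3\varepsilon/2\ge1-7d\delta t$, and (11) is proved.

For (12) we estimate $\tilde E[V_\rho]$ in another way. Fix $\rho$ and $t$, and write $W=V_\rho$ and $R=d\sum_i\delta_i^3$. We have $W-v_\rho=\int_0^1\partial_rW_r\,dr$. Apply (14) to $W_r$ with $\psi=tf_\rho$, whose $j$-th difference is at most $t\rho\delta_j$:
$$\tilde E[W]-v_\rho\le\frac{t\rho}2\int_0^1\sup_y\sum_j\delta_j\sum_z\mu_j(z)\,|\nabla_rW(y,(j,z))|\,dr .$$
In the $j$-th term, split $W$ into the $V_{\rho,i}$ with $\delta_i\ge\delta_j$ and those with $\delta_i<\delta_j$.

For the first part we replace $\delta_j$ by $\delta_i$, and sum over $j$ before summing over $i$. By (16) applied to $V_{\rho,i}-\delta_i^2/2$, its contribution to the integrand is at most
$$\sum_i\delta_i\int|\nabla_rV_{\rho,i}|\,d\alpha\le\sum_i\delta_i\,\frac{2d-1}{w_r}\,\frac{\delta_i^2}2\le\frac R{w_r}.$$
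By (21), the second part contributes at most $2R\rho/w_\rho$. Hence
$$\tilde E[V_\rho]\le v_\rho+\frac{t\rho R}2\Big(\pi+\frac{2\rho}{w_\rho}\Big).$$
We insert this in (24) and integrate, using (15) and (20):
$$\varphi(1,t)\le\frac{\sigma^2t^2}2+\frac{t^3R}4\Big(\frac\pi3+\frac{5\pi}8\Big)\le\frac{\sigma^2t^2}2+Rt^3 .\qquad\square$$

### 3.2 Deviation bounds

**Theorem 9.** *Every function of degree at most $d$ satisfies (5), and satisfies (2) with $\gamma=\min(2d,\sqrt n)$. If moreover $\delta\le1$, $\sigma^2\le n/16$ and $A\ge n/d$, then*
$$P(S\ge A)\le\exp\Big(-\frac2n\Big(A+\frac n{224\,d}\Big)^2\Big).\tag{26}$$

REMARK. Beyond $n/d$, a small variance thus improves (1) by a shift of order $n/d$. The function of Theorem 1 satisfies $P(S\ge A)\ge P(T_n\ge A+4n/d)$. By Stirling's formula, a shift of $5n/d$ is therefore impossible in (26): take $d=\lfloor n^{1/3}\rfloor$, $A=n^{3/4}$ and $n$ large.

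*Proof.* We may assume $\sigma>0$. We use $P(S\ge A)\le e^{-tA}E[e^{tS}]$. Equation (5) follows from (11) with $t=A/(\sigma^2+7d\delta A)$.

For (2) we choose $t$ as in Theorem 10 of [7], namely $t=A/(\sigma^2+\sqrt{2AR})$ with $R=d\sum\delta_i^3$. Then $Rt\le\sqrt{2AR}/2$, and (12) gives $\log P(S\ge A)\le-tA/2$. This is (2) with $\gamma=2d$.

Next take $\gamma=\sqrt n$ and put $\Sigma^2=\sum\delta_i^2$. By Hölder's inequality, $\sqrt n\sum\delta_i^3\ge\Sigma^3$. If $A\ge\Sigma$, the denominator in (2) is at least $2\Sigma^2$, and (1) suffices. If $A<\Sigma$, the denominator is at least $\sigma^2+A^2$, and Cantelli's inequality gives
$$P(S\ge A)\le1-\frac{A^2}{\sigma^2+A^2}\le\exp\Big(-\frac{A^2}{\sigma^2+A^2}\Big).$$

For (26), recall that when $\delta\le1$ the derivative of $t^{-1}\log E[e^{tS}]$ is at most $n/8$ ([5], proof of Theorem 6.2). At $t_0=1/(14d)$ this function is at most $\sigma^2t_0\le nt_0/16$, by (11). Hence
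$$\log E[e^{tS}]\le\frac{nt^2}8-\frac{nt_0t}{16},\qquad t\ge t_0 .$$
It remains to take $t=4(A+nt_0/16)/n$, which exceeds $t_0$. □

### 3.3 Gaussian approximation

**Theorem 10.** *Every function of degree at most $d$ with $\sigma>0$ satisfies (6).*

*Proof.* We replace the missing variance by a Gaussian variable, in the spirit of Bolthausen [3]. Normalize $f$ so that $d\delta=1$. Let $M\ge1$ be a number to be chosen; the constants $C$ do not depend on it. With $N$ independent of $Y$, set
$$\varepsilon_\rho^2=M^2+\int_\rho^1rv_r\,dr,\qquad Z_\rho=f_\rho(Y)+\varepsilon_\rho N,$$
$$\Delta=\sup_{\rho,x}|P(Z_\rho\le x)-P(Z_0\le x)|,\qquad K=1+\frac{\Delta\sigma}M .$$
The variable $Z_0$ is Gaussian with variance $\sigma^2+M^2$.

If $\sigma_k^2$ is the variance of the Hoeffding component of $f$ of order $k$, then $E[f_\rho^2]=\sum_{k\ge1}\rho^{2k}\sigma_k^2$. Hence $v_\rho$ is nondecreasing and
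$$\varepsilon_\rho^2\ge(1-\rho)\max(\sigma^2,v_\rho/2).\tag{27}$$
By (22), $B_\rho\le C(1-\rho)^{-1/2}$. Equations (19) and (27), with $\varepsilon_\rho\ge1$, give
$$\|V_\rho-v_\rho\|_4\le C\varepsilon_\rho(1-\rho)^{-3/4}.\tag{28}$$
Let $J$ be an interval of length $\varepsilon_\rho$. On the event $\{f_\rho\in J,\ |N|\le1\}$, the variable $Z_\rho$ lies in a fixed interval of length $3\varepsilon_\rho$. Therefore
$$P(f_\rho\in J)\le C\Big(\frac{\varepsilon_\rho}\sigma+\Delta\Big)\le\frac{CK\varepsilon_\rho}\sigma .\tag{29}$$

Fix $x$, and put $h(u)=\Phi((x-u)/\varepsilon_\rho)$ and $h^*(u)=\sup_{|u'-u|\le1}|h^{(4)}(u')|$. Both $\varepsilon_\rho^2|h''(u)|$ and $\varepsilon_\rho^4h^*(u)$ are bounded by $C\exp(-(x-u)^2/(4\varepsilon_\rho^2))$. Summing (29) over consecutive intervals, we get
$$\big\|\,|h''(f_\rho)|+h^*(f_\rho)\big\|_{4/3}\le\frac C{\varepsilon_\rho^2}\Big(\frac{K\varepsilon_\rho}\sigma\Big)^{3/4},\qquad E[h^*(f_\rho)]\le\frac{CK}{\sigma\varepsilon_\rho^3}.\tag{30}$$

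By the heat equation,
$$\frac d{d\rho}P(Z_\rho\le x)=E[h'(f_\rho)\,\partial_\rho f_\rho]-\frac{\rho v_\rho}2E[h''(f_\rho)].$$
We apply (13) to the first term, with the trapezoidal rule
$$\Big|h'(u')-h'(u)-(u'-u)\frac{h''(u)+h''(u')}2\Big|\le|u'-u|^3h^*(u),\qquad|u'-u|\le1 .$$
Here $u'-u=\rho\nabla_\rho f$ is bounded by $\delta\le1$. By exchangeability, the first term equals $\frac\rho2E[V_\rho h''(f_\rho)]$ up to an error of at most $\rho E[V_\rho h^*(f_\rho)]$. Hölder's inequality, (28) and (30) now give
$$\begin{aligned}\Big|\frac d{d\rho}P(Z_\rho\le x)\Big|&\le E\big[|V_\rho-v_\rho|\,(|h''(f_\rho)|+h^*(f_\rho))\big]+\rho v_\rho E[h^*(f_\rho)]\\&\le\frac{CK^{3/4}}{(1-\rho)^{3/4}\,\varepsilon_\rho^{1/4}\,\sigma^{3/4}}+\frac{CK\rho v_\rho}{\sigma\varepsilon_\rho^3}\\&\le\frac{CK}\sigma\Big((1-\rho)^{-7/8}+\frac{\rho v_\rho}{\varepsilon_\rho^3}\Big),\end{aligned}$$
where the last step uses (27). Since $\int_0^1\rho v_\rho\varepsilon_\rho^{-3}d\rho\le2/M\le2$, we obtain, with an absolute constant $C_0\ge1$,
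$$\Delta\le\frac{C_0K}\sigma=\frac{C_0}\sigma+\frac{C_0\Delta}M .$$
Choose $M=2C_0$. Then $\Delta\le M/\sigma$ and $K\le2$.

It remains to remove the smoothing. By (29) with $\rho=1$,
$$|P(S\le x)-P(Z_1\le x)|\le P(|S-x|\le M|N|)\le CM/\sigma .$$
The same argument compares $Z_0$ with a Gaussian variable of variance $\sigma^2$. □

### 3.4 Local functions and triangle counts

We return to two situations considered in [7].

Let $X_a=h(Y_{a+U})$, where $Y$ is an independent field on a lattice, $U$ is a finite set and $|h|\le m$. A sum of these variables over any finite set of sites has degree at most $|U|$ and $\delta\le2m|U|$. After centering,
$$P(S\ge A)\le\exp\Big(-\frac{A^2}{2E[S^2]+28\,m|U|^2A}\Big).$$
This is a Bernstein inequality with the true variance, as sought in the introduction of [7]. The number of sites does not appear, however much cancellation there is among the covariances.

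The number of triangles in the Erdős–Rényi graph with $n$ vertices has degree at most 3 and $\delta\le n$. For every edge probability,
$$P(S\ge A)\le\exp\Big(-\frac{A^2}{2\sigma^2+42\,nA}\Big).$$
Equation (48) of [7], which does not rely on its Theorem 11, has $4\sqrt{2n^5A/3}$ in place of $42nA$. That term is negligible for $A\ll\sigma^4/n^5$, and ours for $A\ll\sigma^2/n$. Since $\sigma^2\le n^4$, the second range contains the first, and it is larger when the edge probability tends to zero.

## A Technical inequalities

Both statements are classical, and we include the proofs for completeness.

**Proposition 11.** *If $Q$ is a real polynomial of total degree at most $m$, then for every $u\in[0,1]^k$,*
$$\sum_{j=1}^k\sqrt{u_j(1-u_j)}\,|\partial_jQ(u)|\le m\sup_{[0,1]^k}|Q| .$$

*Proof.* Write $u_j=(1-\cos\theta_j)/2$ with $\theta_j\in[0,\pi]$, and let $s_j\in\{-1,1\}$ be the sign of $\partial_jQ(u)$. Replacing each $\theta_j$ by $\theta_j+s_jt$ turns $Q$ into a trigonometric polynomial $F(t)$ of degree at most $m$, bounded by $\sup|Q|$. The left side is $F'(0)$, and Bernstein's inequality $\|F'\|_\infty\le m\|F\|_\infty$ concludes. □

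**Proposition 12.** *For $\ell\ge1$ and $0\le x\le\ell/2$,*
$$P(T_\ell\ge x)\ge\exp\big(-300\,(1+x^2/\ell)\big).$$

*Proof.* Put $x'=\min(\max(x,\sqrt\ell),\ell/2)$, so that $x\le x'$ and $x'^2\le x^2+\ell$. If $x'>\ell/12$, then
$$P(T_\ell\ge x')\ge2^{-\ell}\ge e^{-144x'^2/\ell}.$$
Otherwise $\sqrt\ell\le x'\le\ell/12$. Take $t=24x'/\ell\le2$ and $Z=e^{tT_\ell}$. Since $\log\cosh u\ge u^2/3$ on $[0,1]$, we have $E[Z]\ge e^{\ell t^2/12}$. On the event $\{Z\ge E[Z]/2\}$ it follows that $T_\ell\ge2x'-(\log2)/t\ge x'$. By the Paley–Zygmund inequality this event has probability at least
$$\frac{E[Z]^2}{4E[Z^2]}\ge\frac14e^{-\ell t^2/2}=\frac14e^{-288x'^2/\ell}.\qquad\square$$
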